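# Optimal Algorithms in Square MIMO Utility Maximization: Geodesic Concavity and a Forward-Reverse Fixed-Point Framework

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study utility maximization over the transmit covariance matrices of a multiple-input multiple-output (MIMO) interference network whose direct channels are square and invertible, with interference treated as noise. Suppose that each utility is a symmetric, strictly increasing and concave function of the logarithmic Signal-to-Interference-plus-Noise Ratios (SINRs) of a user's streams. We show that the problem then has exactly one local optimum, for any number of users, any interference strength and any weighted power constraints. For twice continuously differentiable utilities that add over streams, and one weighted power constraint, we give a closed-form, tuning-free algorithm that converges geometrically to this optimum from every positive definite initial point. With $M$ constraints, $k$ solutions of the single-constraint problem reach the optimal utility up to a factor $M^{1/k}$ in SINR. The convergence proof replaces the monotonicity of nonlinear Perron-Frobenius theory by a matrix chi-square divergence. The same tool applies to Shannon rates, which lie outside this utility class. A stationary point of the weighted sum rate is globally optimal if all its eigenmode signal-to-noise ratios are at least $4(1+\mathsf{INR})^2$, where $\mathsf{INR}$ is the peak interference-to-noise ratio. At large $\mathsf{INR}$, this threshold is asymptotically tight to within a factor of four.**

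***Index Terms*—Network utility maximization, MIMO interference networks, geodesic convexity, nonlinear Perron-Frobenius theory.**

## I. INTRODUCTION

Power control for single-antenna links has a well-understood tractable class. If the utilities are concave in the logarithmic SINR, a logarithmic change of variables makes the problem convex, however strong the interference [1], [2]. With multiple antennas, each power becomes a covariance matrix, and the beam directions must be optimized together with the powers. These matrices do not commute, so the scalar change of variables no longer applies.

Zheng and Tan [3] asked for globally optimal algorithms that need no parameter tuning and converge geometrically. They combined Kelly's payments [4] with nonlinear Perron-Frobenius theory to obtain fixed-point algorithms for three single-antenna objectives. Other scalar methods include interference pricing, whose asynchronous convergence is proved for relative risk aversion between one and two [5], and the load-spillage method, which uses a step size [6]. Further fixed-point methods appear in [7], [8]. The scalar sum rate can be maximized globally under structural conditions on the interference matrix [9], [10].

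For general MIMO interference networks, the guarantees are local. The weighted minimum mean-square error algorithm [11] and the dual link algorithm [12] reach stationary points, and recent work refines the surrogates used in such methods [13]. Polite water-filling [14] exploits the structure of a forward and a reverse network, but its convergence is not guaranteed in general. Several of the underlying problems are NP-hard [15], [16]. For two users, Annapureddy and Veeravalli [17] give conditions under which a full-rank local optimum of the sum rate is global, and even achieves the sum capacity.

This paper shows that the tractable class and the program of [3] both extend to networks of square MIMO links. Our contributions are the following.

- For symmetric, strictly increasing utilities that are concave in the logarithmic stream SINRs, we prove that there is exactly one local optimum. No condition is placed on the cross channels (Theorem 1).
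- For smooth utilities in this class that add over streams, we give one fixed-point algorithm that converges geometrically under a single weighted power constraint (Theorem 2). Users may have different utilities. A tuning-free outer loop handles several constraints at a sublinear rate that does not depend on the channels or the utilities (Theorem 3).
- For concave utilities of the Shannon rates, we certify the global optimality of any stationary point whose signal-to-noise ratios (SNRs) exceed an explicit threshold. The threshold depends only on the peak interference level (Theorem 4).

Several ingredients have precedents. For the logarithmic utility, our objective is a capacity functional of operator scaling [18], whose geodesic convexity is known [19]; see [20] for other geodesically convex matrix functions and [21] for Hilbert-metric arguments in operator scaling. Our update is the polite water-filling structure of [14] with a general demand function in place of water-filling. The outer loop is of the multiplicative type used by Cover [22]. The main new step in the convergence analysis is an identity that reduces a noncommutative inequality to the monotonicity of scalar payments (Lemma 2).

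Sections II and III give the model and the problem. Section IV establishes its hidden concavity, and Section V presents the algorithms. Section VI treats Shannon rates, Section VII gives examples that delimit the results, and Section VIII concludes. Proofs are in the Appendix.

We write $(\cdot)^{\mathsf H}$ for the conjugate transpose and $\preceq$ for the positive semidefinite order. A tuple $X=(X_1,\ldots,X_L)$ of Hermitian matrices is identified with a block-diagonal matrix, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a vector $\omega$, the tuple $\omega X$ has blocks $\omega_lX_l$. The adjoint of a linear map $\mathcal F$ is $\mathcal F^\dagger$. For $X,Y\succ0$ and $t\in[0,1]$, let

$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2},\qquad \chi(X,Y)=(X-Y)X^{-1}(X-Y).$$

The curve $t\mapsto X\#_tY$ is the *geodesic* from $X$ to $Y$.

## II. SYSTEM MODEL

There are $L$ users. User $l$ has $d_l$ transmit and $d_l$ receive dimensions, transmit covariance $P_l\succeq0$ and noise covariance $N_l\succ0$. The channel from transmitter $j$ to receiver $l$ is $H_{lj}$. We assume that each $H_{ll}$ is invertible; the cross channels are arbitrary. The model also describes larger arrays once $d_l$-dimensional signal subspaces have been fixed at both ends, for example by analog beamforming.

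Put $F_{lj}=H_{ll}^{-1}H_{lj}$ and $V_l=H_{ll}^{-1}N_lH_{ll}^{-\mathsf H}$. The normalized interference-plus-noise covariance is

$$Z(P)=\mathcal F(P)+V,\qquad \mathcal F(P)_l=\sum_{j\ne l}F_{lj}P_jF_{lj}^{\mathsf H}.\tag{1}$$

The *stream SINRs* $\gamma_l(P)\in\mathbb R_+^{d_l}$ are the eigenvalues of $Z_l(P)^{-1}P_l$, in decreasing order. Linear transceivers achieve them. Indeed, choose $T$ with $Z_l=TT^{\mathsf H}$ and $P_l=T\Gamma T^{\mathsf H}$, where $\Gamma=\operatorname{diag}(\gamma_l)$. The precoder $T\Gamma^{1/2}$ and the receive filter $T^{-1}H_{ll}^{-1}$ then produce parallel streams with these SINRs.

The power constraint set is

$$\mathcal P=\{P\succeq0:\ \langle A_m,P\rangle\le1,\ m=1,\ldots,M\},\tag{2}$$

where the $A_m\succeq0$ are nonzero and $\sum_mA_m\succ0$. This covers total, per-user, per-antenna and interference-temperature constraints. Let $\eta=1+\mathsf{INR}$ be the smallest number such that

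$$Z(P)\preceq\eta V\quad\text{for all }P\in\mathcal P.\tag{3}$$

## III. UTILITY MAXIMIZATION PROBLEM FORMULATION

We consider the problem

$$\begin{array}{ll}\text{maximize}&U(P)=\sum_{l=1}^LU_l(\gamma_l(P))\\ \text{subject to}&P\in\mathcal P,\ P\succ0.\end{array}\tag{4}$$

*Assumption 1:* Each $U_l:(0,\infty)^{d_l}\to\mathbb R$ is invariant under permutations of its arguments and strictly increasing in each of them. The function $x\mapsto U_l(e^{x_1},\ldots,e^{x_{d_l}})$ is concave.

When $d_l=1$, the concavity requirement is the one in [3]. For the algorithms, we use the following special case.

*Assumption 2:* $U_l(\gamma)=\sum_iu_l(\gamma_i)$, where $u_l$ is twice continuously differentiable, $u_l'>0$, and the *payment* $\gamma u_l'(\gamma)$ is nonincreasing in $\gamma$.

Assumption 2 includes the weighted $\alpha$-fair utilities, for every $\alpha\ge1$, of either the stream SINRs or the stream rates $\log(1+\gamma_i)$. Assumption 1 also includes nonseparable utilities such as $-\log\sum_i\gamma_i^{-1}$. Neither includes the Shannon rate $\sum_i\log(1+\gamma_i)$, which is treated in Section VI.

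## IV. GLOBAL OPTIMALITY BY GEODESIC CONCAVITY

Call $P\in\mathcal P$ a *stationary point* of $f$ if $f$ is differentiable at $P$ and $\langle\nabla f(P),X-P\rangle\le0$ for all $X\in\mathcal P$.

*Theorem 1:* Under Assumption 1, all $P,P'\succ0$ and $t\in[0,1]$ satisfy

$$U_l(\gamma_l(P\#_tP'))\ge(1-t)\,U_l(\gamma_l(P))+t\,U_l(\gamma_l(P')),\tag{5}$$

$$\langle A_m,P\#_tP'\rangle\le\langle A_m,P\rangle^{1-t}\langle A_m,P'\rangle^t\tag{6}$$

for every $l$ and $m$. Problem (4) has a unique optimal solution $P^\star$. Every local maximizer and every stationary point of (4) equals $P^\star$.

*Remark 1:* Suppose that all $H_{lj}$, $N_l$ and $A_m$ are block diagonal over subcarriers. Rotating the phase of one subcarrier leaves (4) unchanged, so uniqueness forces $P^\star$ to be block diagonal too. Correlating the inputs across subcarriers therefore gains nothing in (4).

The reliability objective of [3] also extends when fading is common to the antennas of a transmitter-receiver pair. Multiply $H_{lj}$ by $\sqrt{R_{lj}}$, where the $R_{lj}$ are independent exponential variables of unit mean. Let $\Psi_l(P)$ be the probability that all streams of user $l$ have SINR at least $\beta_l>0$.

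*Corollary 1:* In this fading model, each $\log\Psi_l$ is concave along geodesics. For positive weights $\omega_l$, every local maximizer of $\sum_l\omega_l\log\Psi_l$ over the feasible set of (4) is a global maximizer.

## V. OPTIMAL FIXED-POINT ALGORITHMS

Assumption 2 holds throughout this section. It implies $u_l''(\gamma)\le-u_l'(\gamma)/\gamma<0$, and it implies that $u_l'$ maps $(0,\infty)$ onto itself. Hence the *demand function* $g_l=(u_l')^{-1}$ is continuously differentiable, with $g_l'<0$.

### A. General Utilities under One Weighted Power Constraint

Let $M=1$ and $A=A_1\succ0$. Following the scalar construction in [3], we absorb the constraint into a linear map:

$$\mathcal B(P)=\mathcal F(P)+\langle A,P\rangle V,\qquad \mathcal B^\dagger(Q)=\mathcal F^\dagger(Q)+\langle V,Q\rangle A.\tag{7}$$

Here $Q$ plays the role of the transmit covariance of the reverse network. Define

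$$\mathcal G(Z,Y)_l=Z_l^{1/2}\,g_l\big(Z_l^{1/2}Y_lZ_l^{1/2}\big)\,Z_l^{1/2},$$

$$\mathcal T(P,Q)=\big(\mathcal G(Z,Y),\,\mathcal G(Y,Z)\big),\quad\text{where }Z=\mathcal B(P),\ Y=\mathcal B^\dagger(Q).\tag{8}$$

To interpret $(P^+,Q^+)=\mathcal T(P,Q)$, fix a user and diagonalize $Z_l$ and $Y_l^{-1}$ by a common congruence. Since $\mathcal G(Z,Y)_l=g_l(Z_lY_l)Z_l$, we obtain

$$Z_l=TT^{\mathsf H},\quad Y_l=T^{-\mathsf H}ST^{-1},\quad P_l^+=T\Gamma T^{\mathsf H},\quad Q_l^+=T^{-\mathsf H}WT^{-1}.\tag{9}$$

The matrices $S,\Gamma,W$ are diagonal, with entries $s_i$, $\gamma_i=g_l(s_i)$ and $w_i=s_i\gamma_i=\gamma_iu_l'(\gamma_i)$. Thus stream $i$ sees a price $s_i$, buys the SINR $\gamma_i$, and announces its payment $w_i$ through the reverse network.

*Lemma 1:* We have $\langle A,P^\star\rangle=1$, and there is a $Q^\star\succ0$ such that $\mathcal T(P^\star,Q^\star)=(P^\star,Q^\star)$.

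**Algorithm 1 (MIMO Utility Maximization):**

1) Compute $Z=\mathcal B(P(k))$ and $Y=\mathcal B^\dagger(Q(k))$.

2) Each user $l$ updates
$$\tilde P_l=\tfrac12\big(P_l(k)+\mathcal G(Z,Y)_l\big),\qquad \tilde Q_l=\tfrac12\big(Q_l(k)+\mathcal G(Y,Z)_l\big).$$

3) With $c=\langle A,\tilde P\rangle$, set $P(k+1)=\tilde P/c$ and $Q(k+1)=c\,\tilde Q$.

*Theorem 2:* Let $M=1$ and let Assumption 2 hold. For any $P(0),Q(0)\succ0$, there are $C<\infty$ and $\rho<1$, depending on the instance and the initial point, such that Algorithm 1 satisfies

$$\|P(k)-P^\star\|+\|Q(k)-Q^\star\|\le C\rho^k\quad\text{for all }k.$$

Besides its own data, a user needs only its forward and reverse interference covariances and two broadcast scalars. An iteration costs $O(L^2d^3)$ operations, where $d=\max_ld_l$, and one evaluation of a demand function per stream.

Order arguments do not directly give Theorem 2. For example, $\mathcal G(I,Y)_l=g_l(Y_l)$, and a decreasing scalar function need not reverse the semidefinite order. We use a divergence instead. Let $Z^\star=\mathcal B(P^\star)$, $Y^\star=\mathcal B^\dagger(Q^\star)$, and

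$$\begin{aligned}E(P,Q)&=\langle Y^\star,\chi(P,P^\star)\rangle+\langle Z^\star,\chi(Q,Q^\star)\rangle,\\ E'(Z,Y)&=\langle Q^\star,\chi(Z,Z^\star)\rangle+\langle P^\star,\chi(Y,Y^\star)\rangle.\end{aligned}\tag{10}$$

These measure the error in the transmitted and the received covariances, respectively. The next two lemmas show that the users cannot amplify the error and that the network dissipates it. In both, $P,Q\succ0$ and $Z,Y$ are as in (8).

*Lemma 2:* $E(\mathcal T(P,Q))\le E'(Z,Y)$.

*Lemma 3:* Let $\mu=\langle V,Q^\star\rangle$, $p=\langle A,P\rangle$ and $q=\langle V,Q\rangle/\mu$. Then

$$E'(Z,Y)\le E(P,Q)-\frac{\mu}{p^2}\langle A,\chi(P,pP^\star)\rangle-\frac1{q^2}\langle V,\chi(Q,qQ^\star)\rangle.\tag{11}$$

*Remark 2:* The payments in (9) are evaluated at the SINRs that the streams demand. Evaluating them at the current SINRs, as in [3, Algorithm 1], can diverge. For two identical noninterfering scalar links with a total power constraint and $\alpha=3$, that algorithm maps $p_1/p_2$ to $(p_1/p_2)^{-2}$. The optimum is repelling, and it remains so for small equal cross gains. Our proofs do not use the convergence statements of [3].

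### B. Weighted $\alpha$-Fair Utilities

Let $u_l'(\gamma)=\omega_l\gamma^{-\alpha}$, with $\omega_l>0$ and a common $\alpha\ge1$. Then (8) becomes

$$P^+=\omega^{1/\alpha}\,(Z\#_{1/\alpha}Y^{-1}),\qquad Q^+=\omega^{1/\alpha}\,(Y\#_{1/\alpha}Z^{-1}).\tag{12}$$

Here averaging is unnecessary, and Perron-Frobenius theory gives an explicit rate. Let $d_H(X,X')=\log\big(\lambda_{\max}(X^{-1}X')/\lambda_{\min}(X^{-1}X')\big)$ be Hilbert's projective metric.

*Corollary 2:* For $M=1$, each application of (12) multiplies $\max\{d_H(P,P^\star),d_H(Q,Q^\star)\}$ by at most $(\eta-1)/(\eta+1)$, for every $\alpha\ge1$ and all positive weights.

For scalar links and $\alpha=1$, two steps of (12) give the update in [3, (22)]. For $\alpha=2$, we have $Q^+=\omega(P^+)^{-1}$, and (12) gives [3, (29)] with the diagonal terms retained.

### C. Several Weighted Power Constraints

**Algorithm 2 (Constraint Aggregation):** Start from $\lambda_m(1)=1/M$. For $k=1,2,\ldots$:

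1) Let $P(k)$ be the limit of Algorithm 1 for the single constraint $A=\sum_m\lambda_m(k)A_m$.

2) Set $\lambda_m(k+1)=\lambda_m(k)\langle A_m,P(k)\rangle$.

3) Set $\bar P(k)=\bar P(k-1)\#_{1/k}P(k)$, with $\bar P(1)=P(1)$. Output $\hat P(k)=M^{-1/k}\bar P(k)$.

*Theorem 3:* Under Assumption 2, every output $\hat P(k)$ is feasible for (4) and satisfies

$$\sum_lU_l\big(M^{1/k}\gamma_l(\hat P(k))\big)\ge U(P^\star).\tag{13}$$

Moreover, $\hat P(k)\to P^\star$.

After $k$ outer iterations, the loss is therefore at most $(10\log_{10}M)/k$ dB of SINR, whatever the channels and utilities.

## VI. GLOBAL OPTIMALITY FOR SHANNON RATES

The Shannon rate of user $l$ is

$$r_l(P)=\log\det\big(Z_l(P)+P_l\big)-\log\det Z_l(P).\tag{14}$$

Maximizing the sum rate is NP-hard even for scalar links [15], so some restriction is needed. Let $\varphi:\mathbb R_+^L\to[-\infty,\infty)$ be concave, and let it be finite and differentiable with positive partial derivatives on $(0,\infty)^L$. Examples are the weighted sum rate and proportional fairness among the users' rates.

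*Theorem 4:* Let $P^\circ$ be a stationary point of $\varphi(r(P))$ over any constraint set (2). If

$$P^\circ\succeq4\eta^2V,\tag{15}$$

then $P^\circ$ is the unique global maximizer over $\mathcal P$.

Condition (15) says that every eigenvalue of every $N_l^{-1}H_{ll}P_l^\circ H_{ll}^{\mathsf H}$ is at least $4(1+\mathsf{INR})^2$. It is checked at $P^\circ$ only. The conclusion covers all competitors, including those that switch off streams or users.

The scaling $\mathsf{SNR}\gtrsim\mathsf{INR}^2$ is the one at which treating interference as noise is known to be optimal to within a constant gap in scalar networks [23]. By comparison, the two-user condition of [17] reads $\mathsf{SNR}\ge4\,\mathsf{INR}(1+\mathsf{INR})^2$ in the symmetric scalar case. That condition also yields capacity, which we do not claim.

Under per-user constraints, a stronger hypothesis guarantees (15) in advance. For weights $\omega_l>0$ and budgets $\bar p_l>0$, define

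$$\sigma_l=\frac{\bar p_l}{d_l}\lambda_{\min}(V_l^{-1}),\qquad \zeta_l=1+\frac{\bar p_l}{d_l\omega_l}\lambda_{\max}\Big(\sum_{j\ne l}\omega_jH_{jl}^{\mathsf H}N_j^{-1}H_{jl}\Big).$$

Thus $\sigma_l$ is the SNR of the weakest eigenmode under uniform power, and $\zeta_l$ measures the interference that user $l$ causes.

*Corollary 3:* Let $\mathcal P=\{P\succeq0:\operatorname{tr}P_l\le\bar p_l\text{ for all }l\}$. If $\sigma_l\ge5\eta^2\zeta_l$ for all $l$, then $\sum_l\omega_lr_l(P)$ has exactly one stationary point in $\mathcal P$, namely its global maximizer.

## VII. EXAMPLES

*Example 1 (concavity in the logarithmic SINR is necessary):* Let $u$ be smooth with $u'>0$, and suppose that $u(e^x)$ is not concave. Then $u(\gamma e^s)+u(\gamma e^{-s})>2u(\gamma)$ for some $\gamma$ and $s$. Take two scalar users with utility $u$, unit direct gains, cross power gains $1/\gamma$, noise $\varepsilon$, and $p_1+p_2\le2$. By symmetry, $(1,1)$ is stationary. For small $\varepsilon$, the full-power point with $p_1/p_2=e^s$ is strictly better.

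*Example 2 (squareness cannot simply be dropped):* The utility $\log\log(1+\gamma)$ satisfies Assumption 2. With two transmit antennas and one receive antenna per user, maximizing its sum under per-user constraints is NP-hard [16].

*Example 3 (the threshold in Theorem 4):* Take two scalar users with unit noise, $p_l\le1$, direct power gain $\sigma$ and cross power gain $\eta-1$. At $(1,1)$, both partial derivatives of the sum rate equal $\sigma/(\eta(\sigma+\eta))>0$. This point is therefore a strict local maximizer, with SNR $\sigma$. Its value $2\log(1+\sigma/\eta)$ is below the single-user value $\log(1+\sigma)$ exactly when $\sigma<\eta^2-2\eta$. For $\eta>2$, the threshold $4\eta^2$ in (15) thus cannot be lowered below $\eta^2-2\eta$.

## VIII. CONCLUSION

Concavity in the logarithmic SINR, which makes scalar power control tractable, also removes all spurious local optima from covariance optimization on square MIMO links with symmetric stream utilities. For smooth additive utilities and one weighted constraint, a single tuning-free iteration finds the optimum at a geometric rate. The matrix inequality behind its analysis also certifies global optimality for Shannon rates above a threshold of optimal order. With several constraints, our algorithm has two loops and a sublinear guarantee. We have not obtained a single-loop geometric algorithm for that case.

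## APPENDIX

### A. Matrix Inequalities

We use the following standard facts [24]–[26].

The mean $\#_t$ commutes with congruences, is monotone in both arguments, and satisfies $(aX)\#_t(bY)=a^{1-t}b^t(X\#_tY)$ for $a,b>0$. Also, $X\#_{1/2}Y\preceq(X+Y)/2$, with equality only if $X=Y$.

Let $\Phi$ be a linear map that takes positive definite tuples to positive definite matrices. For $X,Y\succ0$ and Hermitian $D$, the inequalities of Ando and of Kadison and Choi state that

$$\Phi(X\#_tY)\preceq\Phi(X)\#_t\Phi(Y),\tag{16}$$

$$\Phi(D)\Phi(X)^{-1}\Phi(D)\preceq\Phi(DX^{-1}D).\tag{17}$$

We apply them to nonzero positive functionals and to the maps that send $(X_1,X_2)$ to $X_1+X_2$, $\mathcal F(X_1)+X_2$ or $\mathcal F^\dagger(X_1)+X_2$.

Birkhoff's theorem [27] states that if the image of the positive definite cone under $\Phi$ has $d_H$-diameter at most $\Delta$, then $\Phi$ contracts $d_H$ by the factor $\tanh(\Delta/4)$.

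### B. Proof of Theorem 1

*Concavity.* Write $P_t=P\#_tP'$, $Z=Z(P)$ and $Z'=Z(P')$. Inequality (16) gives (6). Applied to the pairs $(P,V)$ and $(P',V)$, it also gives

$$Z(P_t)\preceq Z\#_tZ'.\tag{18}$$

Fix $l$, and put $\gamma=\gamma_l(P)$ and $\gamma'=\gamma_l(P')$. Let $\hat\gamma$ list the eigenvalues of $(Z_l\#_tZ_l')^{-1}(P_t)_l$ in decreasing order. By (18), $\gamma_l(P_t)\ge\hat\gamma$ entrywise.

Since $P_l\preceq\gamma_1Z_l$ and $P_l'\preceq\gamma_1'Z_l'$, monotonicity of the mean gives $\hat\gamma_1\le\gamma_1^{1-t}(\gamma_1')^t$. We now use the compound-matrix technique, as in [28]. Taking the $n$th compound respects products and real powers of positive definite matrices, so it respects $\#_t$. Applying the preceding bound to compounds gives

$$\prod_{i\le n}\hat\gamma_i\le\prod_{i\le n}\gamma_i^{1-t}(\gamma_i')^t,\qquad n=1,\ldots,d_l.$$

Taking determinants shows equality for $n=d_l$. Hence $\log\hat\gamma$ is majorized by $x=(1-t)\log\gamma+t\log\gamma'$, so it is a convex combination of permutations of $x$. By Assumption 1,

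$$U_l(\gamma_l(P_t))\ge U_l(\hat\gamma)\ge U_l(e^x)\ge(1-t)U_l(\gamma)+tU_l(\gamma').\tag{19}$$

*Existence and global optimality.* The set $\mathcal P$ is compact and $Z\succeq V$, so the SINRs are bounded above. Every supergradient of $x\mapsto U_l(e^x)$ has positive entries. Therefore $U(P)\to-\infty$ as $P$ approaches a singular matrix, and a maximizer exists.

If a feasible $P$ is not optimal, the geodesic from $P$ to a maximizer is feasible by (6). By (5), the utility gain along it is at least a positive multiple of $t$. Thus $P$ is neither a local maximizer nor stationary.

*Uniqueness.* Let $P$ and $P'$ be optimal, and take $t=1/2$. Equality holds throughout (19) for every $l$. Strict monotonicity gives $\gamma_l(P_{1/2})=\hat\gamma$, so the two sides of (18) have equal determinants and hence coincide.

Let $y\ne0$ satisfy $Z'y=\kappa Zy$. Put $a=y^{\mathsf H}\mathcal F(P)y$, $b=y^{\mathsf H}\mathcal F(P')y$ and $v=y^{\mathsf H}Vy>0$. Then

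$$\sqrt{(a+v)(b+v)}=y^{\mathsf H}(Z\#_{1/2}Z')y=y^{\mathsf H}Z(P_{1/2})y\le\sqrt{ab}+v.$$

The last step is (16) for the functional $y^{\mathsf H}\mathcal F(\cdot)y$, and is trivial if that functional vanishes. Squaring gives $a+b\le2\sqrt{ab}$, so $a=b$ and $\kappa=1$.

Consequently $Z=Z'=Z(P_{1/2})$. The feasible point $(P+P')/2$ has this same interference covariance and dominates $P_{1/2}$. It would have strictly larger utility unless $P=P'$. ∎

### C. Proof of Corollary 1

Fix a geodesic $P_t$ and write $R_{lj}=e^{x_j}$. The success event of user $l$ is

$$e^{x_l}(P_t)_l\succeq\beta_l\Big(\sum_{j\ne l}F_{lj}\,e^{x_j}(P_t)_jF_{lj}^{\mathsf H}+V_l\Big).$$

As $(t,x)$ moves along a line segment, the tuple with blocks $e^{x_j}(P_t)_j$ moves along a geodesic. By monotonicity of the mean and (18), the event is a convex set in $(t,x)$. The density $\prod_j\exp(x_j-e^{x_j})$ is log-concave. Marginals of log-concave functions are log-concave [29], so $\Psi_l(P_t)$ is log-concave in $t$. The claim about local maximizers follows as in Appendix B. ∎

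### D. Proof of Lemma 1

Scaling $P$ up strictly increases every SINR, so $\langle A,P^\star\rangle=1$. It follows that $P^\star$ maximizes the scale-invariant function $\sum_l\operatorname{tr}u_l(\mathcal B(P)_l^{-1}P_l)$ over all $P\succ0$.

Write $\mathcal B(P^\star)_l=TT^{\mathsf H}$ and $P_l^\star=T\Gamma T^{\mathsf H}$ with $\Gamma$ diagonal. Put

$$Y_l^\star=T^{-\mathsf H}u_l'(\Gamma)T^{-1},\qquad Q_l^\star=T^{-\mathsf H}\Gamma u_l'(\Gamma)T^{-1}.$$

At this point, the differential of $\operatorname{tr}u_l(Z_l^{-1}P_l)$ is $\operatorname{tr}(Y_l^\star\,dP_l)-\operatorname{tr}(Q_l^\star\,dZ_l)$. To see this, reduce by congruence to $T=I$, where

$$d(Z_l^{-1/2}P_lZ_l^{-1/2})=dP_l-\tfrac12(\Gamma\,dZ_l+dZ_l\,\Gamma).$$

The gradient vanishes at $P^\star$, so $Y^\star=\mathcal B^\dagger(Q^\star)$. Now (9), with $S=u_l'(\Gamma)$, shows that $(P^\star,Q^\star)$ is a fixed point. ∎

### E. Proof of Lemma 2

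Fix a user and drop its index. Take the representation (9) at $(Z,Y)$, and the corresponding representation $T_\star,S^\star,\Gamma^\star,W^\star$ at $(Z^\star,Y^\star)$. Define

$$a_{ij}=|(T_\star^{-1}T)_{ji}|^2,\qquad b_{ij}=|(T^{-1}T_\star)_{ij}|^2.$$

For real diagonal matrices $D$ and $D'$,

$$\begin{aligned}\operatorname{tr}\big(TDT^{\mathsf H}\,T_\star^{-\mathsf H}D'T_\star^{-1}\big)&=\sum_{i,j}a_{ij}D_iD_j',\\ \operatorname{tr}\big(T^{-\mathsf H}DT^{-1}\,T_\star D'T_\star^{\mathsf H}\big)&=\sum_{i,j}b_{ij}D_iD_j'.\end{aligned}$$

Expand $\chi(X,X^\star)=X-2X^\star+X^\star X^{-1}X^\star$, and put $c=2\operatorname{tr}W^\star$. This user's four terms are

$$\begin{aligned}
\langle Y^\star,\chi(P^+,P^\star)\rangle&=\sum_{i,j}\Big(a_{ij}\gamma_is_j^\star+b_{ij}\frac{\gamma_j^\star w_j^\star}{\gamma_i}\Big)-c,\\
\langle Z^\star,\chi(Q^+,Q^\star)\rangle&=\sum_{i,j}\Big(a_{ij}\frac{(w_j^\star)^2}{w_i}+b_{ij}w_i\Big)-c,\\
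\langle Q^\star,\chi(Z,Z^\star)\rangle&=\sum_{i,j}\big(a_{ij}w_j^\star+b_{ij}w_j^\star\big)-c,\\
\langle P^\star,\chi(Y,Y^\star)\rangle&=\sum_{i,j}\Big(a_{ij}\frac{s_j^\star w_j^\star}{s_i}+b_{ij}s_i\gamma_j^\star\Big)-c.
\end{aligned}$$

Subtract the last two lines from the sum of the first two. Using $s_i=w_i/\gamma_i$ and $s_j^\star=w_j^\star/\gamma_j^\star$, the difference factors as

$$\sum_{i,j}\Big(\frac{s_j^\star a_{ij}}{w_i}+\frac{b_{ij}}{\gamma_i}\Big)(\gamma_i-\gamma_j^\star)(w_i-w_j^\star).\tag{20}$$

The numbers $w_i$ and $w_j^\star$ are the values of the same nonincreasing function $\gamma u'(\gamma)$ at $\gamma_i$ and $\gamma_j^\star$. Every term of (20) is therefore nonpositive. Summing over users completes the proof. ∎

### F. Proof of Lemma 3

We have $Z=\mathcal F(P)+pV$ and $Z-Z^\star=\mathcal F(P-P^\star)+(p-1)V$. By (17),

$$\chi(Z,Z^\star)\preceq\mathcal F(\chi(P,P^\star))+\frac{(p-1)^2}{p}V.$$

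Expanding and using $\langle A,P^\star\rangle=1$ gives

$$\langle A,\chi(P,P^\star)\rangle-\frac{(p-1)^2}p=\langle A,P^\star P^{-1}P^\star\rangle-\frac1p=\frac{\langle A,\chi(P,pP^\star)\rangle}{p^2}.$$

Therefore

$$\chi(Z,Z^\star)\preceq\mathcal B(\chi(P,P^\star))-p^{-2}\langle A,\chi(P,pP^\star)\rangle V.$$

The same computation for $Y=\mathcal F^\dagger(Q)+q\mu A$ gives

$$\chi(Y,Y^\star)\preceq\mathcal B^\dagger(\chi(Q,Q^\star))-q^{-2}\langle V,\chi(Q,qQ^\star)\rangle A.$$

Take inner products of these two inequalities with $Q^\star$ and $P^\star$, respectively. Adding the results gives (11). ∎

### G. Proof of Theorem 2

Write $X=(P,Q)$, $X^\star=(P^\star,Q^\star)$, $\mathcal S_cX=(cP,Q/c)$ and $\mathcal MX=(X+\mathcal TX)/2$. The scaling $\mathcal S_c$ leaves each product $Z_lY_l$ unchanged, so it commutes with $\mathcal T$ and $\mathcal M$. An iteration of Algorithm 1 is $\mathcal M$ followed by such a scaling.

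Up to a constant, $E$ is a sum of inner products of $P$, $P^{-1}$, $Q$ and $Q^{-1}$ with fixed positive definite matrices. It therefore has a positive definite Hessian and compact convex sublevel sets inside the open cone. Its minimum is $E(X^\star)=0$. On each compact subset of the cone, $E(X)$ is thus bounded above and below by positive multiples of $\|X-X^\star\|^2$.

Let $\mathcal K=\{X:E(X)\le E(X(0))\}$ and $\bar E(X)=\min_{c>0}E(\mathcal S_cX)$. Below, $c_1,c_2,\ldots$ are positive constants that depend only on the instance and $\mathcal K$. For $X\in\mathcal K$, take $p,q$ from Lemma 3; they range over a compact subset of $(0,\infty)$. Put

$$\hat X=(pP^\star,qQ^\star),\qquad e(X)=\|X-\hat X\|+\|\mathcal TX-X\|.$$

*Decrease.* Lemmas 2 and 3, together with $A,V\succ0$, give $E(\mathcal TX)\le E(X)-c_1\|X-\hat X\|^2$. In particular, $\mathcal TX\in\mathcal K$. Strong convexity of $E$ on $\mathcal K$ then gives

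$$E(\mathcal MX)\le\tfrac12E(X)+\tfrac12E(\mathcal TX)-c_2\|\mathcal TX-X\|^2\le E(X)-c_3e(X)^2.\tag{21}$$

*Error bound.* Each $g_l$ is continuously differentiable, so $\mathcal T$ is Lipschitz on compact sets. Hence $\|\mathcal T\hat X-\hat X\|\le c_4e(X)$. By (9), the $l$th block of the first component of $\mathcal T\hat X-\hat X$ is

$$p\,T_\star\big(g_l(pqS^\star)-g_l(S^\star)\big)T_\star^{\mathsf H}.$$

Since $g_l'$ is continuous and negative, it follows that $|pq-1|\le c_5e(X)$. As $\mathcal S_{1/p}\hat X=(P^\star,pqQ^\star)$, we get $\|\mathcal S_{1/p}X-X^\star\|\le c_6e(X)$. Therefore

$$\bar E(X)\le E(\mathcal S_{1/p}X)\le c_7e(X)^2.\tag{22}$$

*Conclusion.* By (21) and (22), there is a $\delta\in(0,1)$ such that $E(\mathcal MX)\le E(X)-\delta\bar E(X)$ on $\mathcal K$. Apply this to the rescaling of $X(k)$ that attains $\bar E(X(k))$, which lies in $\mathcal K$ by induction. We obtain

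$$\bar E(X(k+1))\le(1-\delta)\bar E(X(k)).$$

These rescalings are thus within $O((1-\delta)^{k/2})$ of $X^\star$. The normalization $X\mapsto\mathcal S_{1/\langle A,P\rangle}X$ is Lipschitz on $\mathcal K$, fixes $X^\star$, and maps them to $X(k)$ for $k\ge1$. The theorem follows with $\rho=\sqrt{1-\delta}$. ∎

### H. Proof of Corollary 2

By (3), every $P\succeq0$ satisfies $\langle A,P\rangle V\preceq\mathcal B(P)\preceq\eta\langle A,P\rangle V$. Taking adjoints gives $\langle V,Q\rangle A\preceq\mathcal B^\dagger(Q)\preceq\eta\langle V,Q\rangle A$ for $Q\succeq0$. Both images have diameter at most $2\log\eta$. By Birkhoff's theorem, both maps contract $d_H$ by $\tanh(\frac12\log\eta)=(\eta-1)/(\eta+1)$.

The metric $d_H$ is unchanged when both arguments are inverted or multiplied by $\omega^{1/\alpha}$. Monotonicity and homogeneity of the mean give

$$d_H(P^+,P^\star)\le(1-1/\alpha)\,d_H(Z,Z^\star)+(1/\alpha)\,d_H(Y,Y^\star).$$

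The same bound holds for $d_H(Q^+,Q^\star)$ with the two coefficients exchanged. ∎

### I. Proof of Theorem 3

The aggregated constraint is tight by Lemma 1, so $\lambda(k)$ remains a positive probability vector. Each aggregated problem is then a relaxation of (4), which gives $U(P(k))\ge U(P^\star)$. By (5) and induction, $U(\bar P(k))\ge U(P^\star)$. By (6) and induction,

$$\langle A_m,\bar P(k)\rangle^k\le\prod_{n=1}^k\langle A_m,P(n)\rangle=M\lambda_m(k+1)\le M.$$

Thus $\hat P(k)\in\mathcal P$. Since $Z(\hat P(k))\preceq Z(\bar P(k))$, we have $M^{1/k}\gamma_l(\hat P(k))\ge\gamma_l(\bar P(k))$, which proves (13).

The sequence $\bar P(k)$ is bounded and its utility is at least $U(P^\star)$. Its limit points are therefore nonsingular, feasible and optimal. By uniqueness, $\bar P(k)\to P^\star$, and hence $\hat P(k)\to P^\star$. ∎

### J. Proof of Theorem 4

Put $\omega=\nabla\varphi(r(P^\circ))$ and $f=\sum_l\omega_lr_l$. Then $P^\circ$ is stationary for $f$. By concavity of $\varphi$, it suffices to show that $f(P)<f(P^\circ)$ for every other $P\in\mathcal P$.

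Let $D=P-P^\circ\ne0$ and $\Delta=\mathcal F(D)$. For $t\in[0,1]$, put

$$Z_t=Z(P^\circ+tD),\qquad C_t=Z_t+P^\circ+tD,\qquad Q=\omega(Z_0^{-1}-C_0^{-1}).$$

The gradient is $\nabla f(P^\circ)=\omega C_0^{-1}-\mathcal F^\dagger(Q)$. For $X\succeq0$ and small $\varepsilon>0$, the point $P^\circ-\varepsilon X$ is feasible, so stationarity makes this gradient positive semidefinite. Also, (3) and (15) give $C_0\succeq(1+4\eta)Z_0$. Hence

$$\mathcal F^\dagger(Q)\preceq\omega C_0^{-1},\qquad Q\succeq4\eta\,\omega C_0^{-1}.\tag{23}$$

For a positive definite segment $X_t=X_0+tG$, the resolvent identity gives

$$\log\det X_1-\log\det X_0=\operatorname{tr}(X_0^{-1}G)-\int_0^1t\operatorname{tr}(X_0^{-1}GX_t^{-1}G)\,dt.$$

Apply this to each block of $C_t$ and $Z_t$. With $K_C=(D+\Delta)C_t^{-1}(D+\Delta)$ and $K_Z=\Delta Z_t^{-1}\Delta$, we get

$$\begin{aligned}f(P)-f(P^\circ)&=\langle\nabla f(P^\circ),D\rangle-\int_0^1t\,h(t)\,dt,\\ h(t)&=\langle\omega C_0^{-1},K_C\rangle-\langle\omega Z_0^{-1},K_Z\rangle.\end{aligned}\tag{24}$$

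The gradient term is nonpositive by stationarity. It remains to show that $h(t)>0$.

Since $D=(D+\Delta)-\Delta$, inequality (17) for the sum map gives

$$D(C_t+Z_t)^{-1}D\preceq K_C+K_Z.\tag{25}$$

Next, $Z_t\preceq\eta V\preceq P^\circ/(4\eta)$ and $\mathcal F(P^\circ)\preceq(\eta-1)V$, so $\mathcal F(Z_t)\prec V/4$. With $\kappa=1-1/(2\eta)$, it follows that

$$\mathcal F(C_t+Z_t)=Z_t-V+2\mathcal F(Z_t)\prec Z_t-V/2\preceq\kappa Z_t.$$

Apply (17) to the map $\mathcal F(X_1)+X_2$, at the positive definite pair $\big(C_t+Z_t,\ \kappa Z_t-\mathcal F(C_t+Z_t)\big)$ and in the direction $(D,0)$. Together with (25), this yields $\kappa^{-1}K_Z\preceq\mathcal F(K_C+K_Z)$. Taking the inner product with $Q$ and using the first part of (23),

$$\kappa^{-1}\langle Q,K_Z\rangle\le\langle\omega C_0^{-1},K_C+K_Z\rangle.$$

Substitute this and $\omega Z_0^{-1}=Q+\omega C_0^{-1}$ into $h(t)$. The second part of (23) gives

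$$h(t)\ge\Big\langle\frac{Q}{2\eta-1}-2\omega C_0^{-1},\,K_Z\Big\rangle\ge\frac{2}{2\eta-1}\langle\omega C_0^{-1},K_Z\rangle.$$

This is positive if $\Delta\ne0$. If $\Delta=0$, then $h(t)=\langle\omega C_0^{-1},DC_t^{-1}D\rangle>0$ directly. ∎

### K. Proof of Corollary 3

Let $P$ be stationary. Put $Z=Z(P)$, $C=Z+P$ and $Q=\omega(Z^{-1}-C^{-1})$, so that $0\preceq Q\preceq\omega V^{-1}$. The $l$th block of the gradient is $G_l=\omega_lC_l^{-1}-\mathcal F^\dagger(Q)_l$. Test stationarity by replacing $P_l$ with $\bar p_lyy^{\mathsf H}$ for a unit vector $y$:

$$\bar p_l\,y^{\mathsf H}G_ly\le\operatorname{tr}(G_lP_l)\le\omega_l\operatorname{tr}(C_l^{-1}P_l)\le\omega_ld_l.$$

Since $\mathcal F^\dagger(\omega V^{-1})_l=\sum_{j\ne l}\omega_jH_{jl}^{\mathsf H}N_j^{-1}H_{jl}$, we obtain $C_l^{-1}\preceq(d_l\zeta_l/\bar p_l)I$. Thus $C_l\succeq(\sigma_l/\zeta_l)V_l\succeq5\eta^2V_l$, and

$$P_l=C_l-Z_l\succeq(5\eta^2-\eta)V_l\succeq4\eta^2V_l.$$

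By Theorem 4, $P$ is the unique global maximizer. A stationary point exists because $\mathcal P$ is compact and convex. ∎
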